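# A Short Proof of the Optimality of Find-and-Revise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonet and Geffner's FIND-and-REVISE schema solves finite stochastic shortest-path problems with positive costs and a goal that is reachable from every state. Given an admissible and monotonic heuristic, it terminates, and its output approaches the optimal value function over all relevant states as the tolerance $\epsilon$ goes to 0. In this paper we prove this theorem by subtracting pairs of one-step inequalities twice. The first subtraction bounds the error at the initial state. The second carries the bound to every relevant state, including those that the search never visits. Neither step evaluates the greedy policy or shows that it reaches the goal, and together they give an error bound linear in $\epsilon$ whenever $\epsilon$ is below the least action cost. Under the same assumptions, we also prove the correctness of the HDP algorithm, without using strongly-connected components.

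## 1 Introduction

Heuristic search algorithms for planning with uncertainty, such as RTDP [Barto *et al.*, 1995] and LAO* [Hansen and Zilberstein, 2001], update only part of the state space. Bonet and Geffner [2003a] captured what they have in common in the FIND-and-REVISE schema, which stops when all residuals are at most $\epsilon$ over the states that the *greedy* policy can reach. Their central result is that, for an admissible and monotonic heuristic, the schema terminates with values that become optimal as $\epsilon \to 0$ over the states that the *optimal* policy can reach. They also state that HDP, an instance of the schema, is correct. Their paper contains no proofs of these results.

A proof of optimality faces two obstacles. First, without discounting, small residuals do not translate directly into small errors. Existing bounds handle this by showing that the greedy policy is *proper*, i.e., that it reaches the goal with probability 1, and by estimating its expected cost [Hansen and Abdoulahi, 2015; Tarbouriech *et al.*, 2021]. Second, the states reached by the two policies may differ for every $\epsilon > 0$, so a bound over the greedy graph does not establish the theorem.

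We deal with the first obstacle by looking at a single state, one where a scaled error is largest, and showing that it must be a goal. We deal with the second by noting that a small error at a state forces small errors at its optimal successors. Each step takes a few lines.

Our aim is a proof that can be checked in full with no outside results. We therefore include the textbook facts that we use, as well as the proof for HDP. Theorems are numbered as in [Bonet and Geffner, 2003a], and the main one is Theorem 3.

## 2 Preliminaries

### 2.1 Model

The model, called M1–M8 in [Bonet and Geffner, 2003a], consists of:

- a finite set $S$ of fully observable states, with an initial state $s_0$ and a set $G$ of goals;
- for each state $s$, a finite non-empty set $A(s)$ of actions with transition probabilities $P_a(s'|s)$;
- costs $c(a,s)$, which are positive for $s \notin G$.

Goals are absorbing and cost-free, and from every state some goal can be reached with positive probability. We write $c_{\min} > 0$ for the least cost of an action in a non-goal state.

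A *policy* $\pi$ selects an action in each state. Its expected total cost from $s$ is $V^\pi(s) \in [0,\infty]$, and the *optimal value function* is $V^*(s) = \min_\pi V^\pi(s)$.

### 2.2 Dynamic Programming

A *value function* is a map $V : S \to \mathbb{R}$ that satisfies the border condition $V = 0$ on $G$. Heuristics are value functions. We write

$$P_aV(s) = \sum_{s'} P_a(s'|s)V(s'), \qquad Q_V(a,s) = c(a,s) + P_aV(s), \qquad TV(s) = \min_{a \in A(s)} Q_V(a,s).$$

Inequalities between functions are pointwise. Clearly, $V \le W$ implies $TV \le TW$. A value function $V$ is *admissible* if $V \le V^*$, and *monotonic* if $V \le TV$. An *update* at $s$ replaces $V(s)$ by $TV(s)$, and the *residual* at $s$ is $R(s) = |TV(s) - V(s)|$.

The *greedy policy* $\pi_V$ selects the first action, in a fixed order, that minimizes $Q_V(a,s)$. The *children* of a non-goal state $s$ are the possible outcomes of $\pi_V(s)$. Goals have no children. The *greedy graph* $G_V$ consists of $s_0$ and its descendants. A state is *$\epsilon$-consistent* if its residual is at most $\epsilon$, and $V$ is $\epsilon$-consistent if every state in $G_V$ is. The *relevant* states are those in $G_{V^*}$.

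The following facts are classical [Bertsekas, 1995]. We prove them only to keep the paper self-contained.

**Theorem 1** *a) $V^*$ is finite and non-negative, and $V^* = TV^*$. b) Updating an admissible and monotonic value function preserves both properties and decreases no value.*

*Proof.* a) Let $V^\pi_n$ be the expected cost of the first $n$ steps of $\pi$, so that $V^\pi_0 = 0$ and $V^\pi_{n+1}(s) = Q_{V^\pi_n}(\pi(s),s)$. Let $U_0 = 0$ and $U_{n+1} = TU_n$. By induction, $U_n \le U_{n+1}$, and $U_n \le V^\pi_n \le V^\pi$ for every $\pi$.

Consider a policy that always takes the first action of a path to $G$ with the fewest positive-probability transitions. From any state, it reaches $G$ within $|S|$ steps with probability at least some fixed $q > 0$, so its expected cost is finite. Thus $U_n$ increases to a finite limit $U \le V^*$, and $U = TU$ by continuity. For $\pi = \pi_U$, induction gives $V^\pi_n \le U$, and hence $V^* \le V^\pi \le U$. So $V^* = U$.

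b) The updated function $V'$ satisfies $V \le V' \le TV$. Moreover, $TV \le TV'$ and $TV \le TV^* = V^*$. ∎

## 3 Find-and-Revise

The schema starts with $V := h$. As long as FIND locates a state $s$ in $G_V$ with $R(s) > \epsilon$, REVISE updates $V$ at $s$, and possibly at other states. When there is no such state, $V$ is returned. As in the original formulation, FIND is assumed to be systematic, and both operations are assumed to take $O(|S|)$ time. An *iteration* is a successful FIND together with the REVISE that follows it.

**Theorem 2 (Convergence)** *For a model M1–M8 and an admissible and monotonic $h$, FIND-and-REVISE returns an $\epsilon$-consistent value function after at most*

$$N = \epsilon^{-1} \sum_{s \in S} \big(V^*(s) - h(s)\big)$$

*iterations, each taking $O(|S|)$ time. The function returned is admissible and monotonic.*

*Proof.* By Theorem 1, $V$ remains admissible and monotonic, and no value decreases. Each iteration thus raises $\sum_s V(s)$ by more than $\epsilon$. This sum starts at $\sum_s h(s)$ and never exceeds $\sum_s V^*(s)$. The exit condition is $\epsilon$-consistency, and the time per iteration holds by assumption. ∎

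For each relevant state $s$, fix a path from $s_0$ to $s$ in $G_{V^*}$, and let $p(s) > 0$ be the product of its transition probabilities. This number does not depend on $h$, on $\epsilon$, or on the run of the algorithm.

**Theorem 3 (Optimality)** *For a model M1–M8, let $0 < \epsilon < c_{\min}$, and let $V$ be admissible, monotonic and $\epsilon$-consistent. Then every relevant state $s$ satisfies*

$$0 \;\le\; V^*(s) - V(s) \;\le\; \frac{\epsilon\, V^*(s_0)}{c_{\min}\, p(s)}. \tag{1}$$

*In particular, for an admissible and monotonic $h$, the output of FIND-and-REVISE tends to $V^*$ over all relevant states as $\epsilon \to 0$.*

*Proof.* *Step 1: the initial state.* Take $0 \le \lambda < 1 - \epsilon/c_{\min}$, and let $s$ maximize $D = \lambda V^* - V$ over $G_V$. Suppose that $s$ is not a goal, and let $a = \pi_V(s)$. Bellman's equation $V^* = TV^*$ and $\epsilon$-consistency give

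$$\lambda V^*(s) \le \lambda c(a,s) + \lambda P_aV^*(s), \qquad V(s) \ge c(a,s) - \epsilon + P_aV(s).$$

Subtracting,

$$D(s) \;\le\; \epsilon - (1-\lambda)\,c(a,s) + P_aD(s) \;<\; P_aD(s).$$

This is impossible, since $P_aD(s)$ is an average of values of $D$ in $G_V$. So $s$ is a goal, and $D(s_0) \le D(s) = 0$. Letting $\lambda$ increase to $1 - \epsilon/c_{\min}$, we obtain

$$V^*(s_0) - V(s_0) \le \epsilon\, V^*(s_0)/c_{\min}. \tag{2}$$

*Step 2: the relevant states.* The error $E = V^* - V$ is non-negative by admissibility. For any state $s$ and $a = \pi_{V^*}(s)$, Bellman's equation and monotonicity give

$$V^*(s) = c(a,s) + P_aV^*(s), \qquad V(s) \le c(a,s) + P_aV(s).$$

Subtracting, for every $s'$,

$$E(s) \;\ge\; P_aE(s) \;\ge\; P_a(s'|s)\,E(s').$$

Applying this along the path fixed for a relevant state $s$ yields $E(s_0) \ge p(s)E(s)$. With (2), this proves (1). By Theorem 2, (1) applies to the output of FIND-and-REVISE. ∎

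Step 2 works for any action that minimizes $Q_{V^*}(a,s)$. The theorem therefore extends to the states reachable from $s_0$ by *any* optimal policy, which is the broader notion of relevance in [Barto *et al.*, 1995].

## 4 Labeling

HDP starts with $V := h$ and no labels, and runs *passes* until $s_0$ is labeled as solved. A pass empties a stack, sets a counter to 0, sets $\mathrm{IDX} = \infty$ for all states, and calls $\mathrm{DFS}(s_0)$. The procedure $\mathrm{DFS}(s)$ is as follows.

1. If $s$ is labeled or is a goal, label it and return *false*.
2. If $R(s) > \epsilon$, update $s$ and return *true*.
3. Push $s$, set $\mathrm{IDX}(s)$ and $\mathrm{LOW}(s)$ to the counter, and increment the counter.
4. For each child $u$ that $s$ has at this point:
   - (a) if $\mathrm{IDX}(u) = \infty$, call $\mathrm{DFS}(u)$ and then set $\mathrm{LOW}(s) := \min\{\mathrm{LOW}(s), \mathrm{LOW}(u)\}$;
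   - (b) otherwise, if $u$ is on the stack, set $\mathrm{LOW}(s) := \min\{\mathrm{LOW}(s), \mathrm{IDX}(u)\}$.
5. If a call made in line 4 returned *true*, update $s$ and return *true*.
6. If $\mathrm{LOW}(s) = \mathrm{IDX}(s)$, pop and label the states down to and including $s$. In either case, return *false*.

The original code leaves two details open. The calls in line 4 may or may not be skipped once one of them has returned *true*, and our proof covers both readings. Line 4(a) may also read a LOW value that was not set in the current pass. We only need LOW values to be initialized to non-negative numbers.

**Theorem 4 (Correctness)** *For a model M1–M8 and an admissible and monotonic $h$, HDP stops after at most $N+1$ passes with a value function that is admissible, monotonic and $\epsilon$-consistent. Theorem 3 thus applies to its output.*

*Proof.* By Theorem 1, $V$ remains admissible and monotonic, and no value decreases. Each state is pushed at most once per pass, so passes are finite. Induction on the calls gives two facts. A call pops only states that were pushed during that call. A call returns *true* if line 2 makes an update during it; otherwise it makes no update, and it and all its nested calls return *false*.

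*Termination.* A pass that returns *true* raises $\sum_s V(s)$ by more than $\epsilon$, so there are at most $N$ such passes. A pass that returns *false* labels $s_0$, either in line 1, or in line 6 because $0 \le \mathrm{LOW}(s_0) \le \mathrm{IDX}(s_0) = 0$.

It remains to establish the following invariant, which gives $\epsilon$-consistency once $s_0$ is labeled:

> *Every labeled state is $\epsilon$-consistent and has only labeled children.*

It holds initially, and labeling a goal preserves it.

*Updates preserve the invariant.* Only unlabeled states are updated: in line 2, $s$ has just failed the test in line 1, and in line 5, $s$ has not yet been popped. Hence, for a labeled state $t$, an update changes neither $V(t)$ nor $Q_V(\pi_V(t),t)$, and it does not decrease any other $Q_V(a,t)$. Since ties are broken in a fixed order, $t$ keeps its greedy action, its children and its residual.

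*Line 6 preserves the invariant.* Suppose that $\mathrm{DFS}(s)$ is about to pop a set $B$ of states. No update has occurred during this call. Each $t \in B$ was pushed during it, so $t$ passed the test in line 2 and is $\epsilon$-consistent.

Let $u$ be a child of $t$. Once $t$ had processed $u$ in line 4, $u$ had been labeled or had been pushed in this pass. So $u$ is now labeled, in $B$, or on the stack below $s$. In the last case, $u$ has been there throughout the call, and line 4(b) made $\mathrm{LOW}(t) \le \mathrm{IDX}(u) < \mathrm{IDX}(s)$. Line 4(a) passed this inequality up the chain of calls from $t$ to $s$, contradicting $\mathrm{LOW}(s) = \mathrm{IDX}(s)$. Thus all children of states in $B$ are labeled once $B$ is. ∎

## 5 An Example

A small model shows that Step 2 is needed and that the factor $1/p(s)$ in (1) cannot be dropped. There are two non-goal states, $s_0$ and $x$. In $s_0$ there are two actions of cost 1, with $a$ ordered before $b$:

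- $a$ leads to $x$ with probability $p \in (0,1]$, and to the goal otherwise;
- $b$ stays in $s_0$ with probability $1/2$, and leads to the goal otherwise.

The only action in $x$ costs $1/p$ and leads to the goal. Then $c_{\min} = 1$, $V^*(x) = 1/p$ and $V^*(s_0) = 2$. The two actions tie under $V^*$, so $a$ is selected and $x$ is relevant.

For $0 < \eta < \epsilon < 1$, let $h(s_0) = 2 - 2\epsilon$ and $h(x) = (1-\eta)/p$. This heuristic is admissible and monotonic. Since $Q_h(b,s_0) = 2 - \epsilon < 2 - \eta = Q_h(a,s_0)$, the state $x$ lies outside the greedy graph. The residual at $s_0$ is $\epsilon$, so FIND-and-REVISE returns $h$ unchanged. The error at $s_0$ meets (2) with equality. The error at $x$ is $\eta/p$, which can be arbitrarily close to half of the bound in (1).

Monotonicity cannot be dropped either. Take $p = 1/2$, and replace the action in $x$ by two unit-cost steps through a new state $y$, which is then relevant. The heuristic $h(s_0) = 0$, $h(x) = 2$, $h(y) = 0$ is admissible but not monotonic. If REVISE updates only the state found, then $V(s_0)$ stays below 2 and $b$ remains greedy. The error at $y$ is then 1 for every $\epsilon$.

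## 6 Related Work

The algorithms and the qualitative statements are due to Bonet and Geffner [2003a]. The counting argument for Theorem 2 is the one suggested by their remark on monotonic updates, and is of a kind that goes back to [Korf, 1990]. We claim no novelty for it. The invariant in Theorem 4 is their notion of a solved state, also used in [Bonet and Geffner, 2003b]. The reasoning about LOW values is the part of Tarjan's [1972] argument which shows that no edge leads from a popped set to a state lower in the stack. That the popped sets are strongly connected is not needed.

Estimates like (2) are known. Hansen [2011] obtains error bounds for positive costs by bounding the expected number of steps to the goal. Hansen and Abdoulahi [2015] give a residual test for heuristic search that certifies properness and then bounds the error. Tarbouriech *et al.* [2021] state a multiplicative bound on the cost of the greedy policy, with factor $1 + 2\epsilon/c_{\min}$ for $\epsilon \le c_{\min}/2$.

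The shortest earlier route to (2) that we know rescales $V$ and invokes a lemma of Bertsekas and Tsitsiklis [1991]: if $U(s) \ge Q_U(\pi(s),s)$ for all $s$, then $\pi$ is proper and $V^\pi \le U$. That lemma is proved by iterating the inequality over an unbounded horizon, and it must here be applied to the model restricted to $G_V$. This route also yields a guarantee on the greedy policy, which Theorem 3 does not ask for. Step 1 keeps the rescaling, but replaces the lemma, the restriction and the policy evaluation with a maximum over a finite set. Both routes rely on Theorem 1a.

The device of scaling by $\lambda < 1$ to make an inequality strict, and then inspecting a maximum point, is borrowed from comparison proofs for eikonal equations [Ishii, 1987]. Step 2 is a quantitative form of complementary slackness for the linear program of the model; see [Schmalz and Trevizan, 2024] for the connection between this program and heuristic search. We know of no earlier written proof that covers the relevant states outside the greedy graph.

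## 7 Summary

We have proved the convergence and optimality of FIND-and-REVISE and the correctness of HDP, for models M1–M8 with admissible and monotonic heuristics. Optimality follows from two comparisons with Bellman's equation. The comparison along greedy actions uses $\epsilon$-consistency and bounds the error at the initial state. The comparison along optimal actions uses monotonicity and admissibility, and extends the bound to all relevant states.
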